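# The poles of the zeta function and the relaxation time of MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum pole of the zeta function determines the marginal likelihood of a non-regular learning machine. It has not been known how long a Markov chain must run before it reproduces this value. We answer this question for the three layered neural network with one input and one output, for every true network and every positive number of redundant units. Up to logarithmic factors, the Langevin diffusion for the posterior needs time $n^\gamma$, where $n$ is the sample size and $\gamma$ is an explicit rational number. The exponent is $0$ if the true function is zero. Otherwise it is at least $1/4$, and it tends to $1$ as the network becomes wide. The delay is caused by the variation of the maximum pole along the set of true parameters. We also show how to remove it. For a general analytic model, the integrand of the zeta function at its maximum pole defines a diffusion with relaxation time $O((\log n)^\ell)$, where $\ell$ is the order of the pole. One trajectory of this diffusion yields the marginal likelihood.

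## 1 Introduction

In layered neural networks and other hierarchical learning machines, the true parameters form an analytic set with singularities, and the posterior distribution is not asymptotically normal. Let $K$ be the Kullback function and $\psi$ the a priori density. Watanabe [13, 14] proved that the stochastic complexity is $\lambda\log n-(\ell-1)\log\log n+O_p(1)$, where $-\lambda$ is the maximum pole of

$$J(z)=\int_W K(w)^z\psi(w)\,dw \tag{1}$$

and $\ell$ is its order. Aoyagi and Watanabe [2] computed $\lambda$ for the three layered network with one input and true function zero. Aoyagi [1] treated nonzero true networks; see [8] for the present state of such computations.

One purpose stated in [2] is to analyze and improve the MCMC method, by comparing its output with the theoretical value. This raises the two questions of the present paper. How long must the chain run? Can the knowledge of $\lambda$ shorten this time?

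The main problems are that

- the true set is connected, so the classical theory of energy barriers gives no power of $n$,
- the posterior has many different length scales near a singular point, and a bottleneck may occur at any of them,
- volumes, and therefore poles, do not detect such bottlenecks in general (Remark 2).

Holley, Kusuoka and Stroock [7] determined the exponential rate of the spectral gap from energy barriers. Gong, He and Shen [4] bounded the gap when the minima form a smooth manifold and a local Polyak–Łojasiewicz inequality holds. Tiwary, Jhajharia and Banerjee [12] bounded it for networks of sufficiently large width. For non-regular machines, Nagata and Watanabe [10] expressed the acceptance ratio of the exchange Monte Carlo method by $\lambda$, and Langevin dynamics is widely used to estimate local values of $\lambda$ [9]. As far as we know, the dependence of the relaxation time on $n$ has not been determined for a nonlinear network with redundant units.

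In this paper, we determine its exponent for the model of [2] with an arbitrary true network. The answer is an Arrhenius law in which the local value of $\lambda$ acts as the energy and $\log n$ as the inverse temperature. The key step shows that Vandermonde type singularities have no bottleneck at any small scale.

There are two applications. First, the result tells when a comparison between MCMC and theory is meaningful. Before time $n^\gamma$, a chain may remain in a region whose own learning coefficient is too large by a factor close to $\sqrt2$ (Remark 1). Second, in Section 3 we use the value of $\lambda$ to construct a sampler without this delay. That result holds for general analytic models, and needs no assumption on local minima or on the connectedness of the true set.

## 2 Relaxation time for a three layered neural network

Let $w=(a,b)\in\mathbb R^p\times\mathbb R^p$, and consider the model

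$$p(y|x,w)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac12(y-f(x,w))^2\Big),\qquad f(x,w)=\sum_{m=1}^p a_m\tanh(b_mx).$$

The input distribution has compact, infinite support. The samples $(x_i,y_i)$ are independent, and the true density $p_0(y|x)$ has the same form with regression function

$$f_0(x)=\sum_{i=1}^r a_i^*\tanh(b_i^*x),\qquad a_i^*\ne0,\quad 0<b_1^*<\dots<b_r^*.$$

We allow $r=0$ and assume $k=p-r\ge1$. The a priori density $\psi$ is smooth and positive on the ball $W=\{|w|\le R\}$. Put

$$K_n(w)=\frac1n\sum_{i=1}^n\log\frac{p_0(y_i|x_i)}{p(y_i|x_i,w)},\qquad K=\mathbb E K_n .$$

The posterior is $\pi_n\propto e^{-nK_n}\psi$.

The Langevin diffusion for a density $\mu$ is $dw=\nabla\log\mu\,dt+\sqrt2\,dB$, with reflection at the boundary. Its *relaxation time*, the inverse of its spectral gap, is

$$\tau(\mu)=\sup_F\frac{\operatorname{Var}_\mu F}{\int|\nabla F|^2d\mu},$$

where $F$ runs over smooth nonconstant functions. We measure the speed of MCMC in two ways.

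- $\tau_n(c)$ is the relaxation time of $\pi_n$ conditioned on $\{K\le c\}$.
- $t_n(\alpha)$ is the least time at which the diffusion for $\pi_n$ is within total variation distance $1/4$ of $\pi_n$, for all initial laws with density at most $n^\alpha$ relative to $\pi_n$.

Both discard possible local minima with $K>0$, whose posterior mass is exponentially small.

For integers $j\ge0$, set

$$\lambda_0(j)=\min_{i\ge0}\frac{j+i^2+i}{4i+2},\qquad \lambda_1(j)=\min_{i\ge1}\frac{2j-2+i^2+i}{4i},\qquad\lambda_2(j)=\lambda_1(j+2)-1,$$

where $i$ runs over integers. The number $\lambda_0(p)$ is the value found in [2].

**Main Theorem**

*There is $R_1$, depending only on $p$ and $f_0$, with the following property. Let $R\ge R_1$ and $\alpha>p$, and let $c>0$ be sufficiently small. Let $T_n$ be either $\tau_n(c)$ or $t_n(\alpha)$. Then, for a constant $C$, the following holds with probability tending to $1$.*

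*If $r=0$, then $T_n\le(\log n)^C$.*

*If $r\ge1$, then*

$$n^\gamma(\log n)^{-C}\le T_n\le n^\gamma(\log n)^C,\qquad
\gamma=\begin{cases}1/4&(k=1),\\ \lambda_1(k)-\max\{\lambda_0(k),\lambda_2(k)\}&(k\ge2).\end{cases}$$

The first values are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma$ | 1/4 | 1/3 | 5/12 | 1/2 | 17/30 | 19/30 | 7/10 | 29/40 | 3/4 | 31/40 |

For $k\ge9$ we have $\gamma=1-\lambda_2(k)+\lambda_2(k-2)\ge3/4$, so $1-\gamma\sim(2k)^{-1/2}$ as $k\to\infty$. We put $\gamma=0$ when $r=0$.

In the proof, $\delta$ is a small positive number, which will finally be a multiple of $n^{-1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $\delta$ and $F$. The symbols $\preceq$ and $\approx$ hide also a power of $\log(1/\delta)$, whose exponent depends only on $p$.

We first replace the network by polynomials. Put

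$$\Psi_i(w)=\sum_{m=1}^pa_mb_m^{2i-1}-\sum_{m=1}^ra_m^*(b_m^*)^{2i-1}\qquad(1\le i\le p+r).$$

Let $\sum_i e_i(x,b)y^{i-1}$ be the Hermite interpolation polynomial of $y\mapsto\tanh(x\sqrt y)/\sqrt y$ at the $p+r$ nodes $b_m^2$, $(b_m^*)^2$. The $e_i$ are analytic, and $f-f_0=\sum_i\Psi_ie_i$.

For each $b$, the $e_i(\cdot,b)$ are linearly independent on the support of the input distribution. Indeed, $\sum c_ie_i$ is the value at $\tanh(x\sqrt y)/\sqrt y$ of a finite combination of derivatives at the nodes, and this combination sends $y^{i-1}$ to $c_i$. If $\sum c_ie_i$ vanishes on the support, it vanishes for all $x$. Every odd Taylor coefficient of $\tanh$ is nonzero, so all $c_i$ are zero. Hence

$$K=\tfrac12\Psi^{T}H(b)\Psi\asymp|\Psi|^2,\qquad K_n=\tfrac12\Psi^TH_n(b)\Psi-n^{-1/2}\xi_n(b)\cdot\Psi . \tag{2}$$

Here $H$ and $H_n$ are the true and the empirical Gram matrices of the $e_i$, and $\xi_n=n^{-1/2}\sum_i(y_i-f_0(x_i))e(x_i,b)$. Second moments and the Sobolev embedding show that the $C^1$ norms of $\xi_n$ and $\sqrt n(H_n-H)$ are $O_p(1)$.

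### Proof of Main Theorem : Part 1

In this part we study one cluster of $j\ge1$ units whose weights $|b_m|$ are close to each other. Its variables are coefficients $a_m$ and local positions $z_m$. There are three types.

| Type | Location | Indices | Fixed quantities | Polynomials $Q_i(z)$ | $N$ | $\lambda_*$ |
|---|---|---|---|---|---|---|
| 0 | the origin | $1,\dots,j$ | none | $z^{2i-1}$, $1\le i\le j$ | $j$ | $\lambda_0(j)$ |
| 1 | free | $1,\dots,j$ | $z_1=0$ | $z^{i-1}$, $1\le i\le j$ | $j-1$ | $\lambda_1(j)$ |
| 2 | a true unit | $0,\dots,j$ | $z_0=0$, $a_0\ne0$ | $z^{i-1}$, $1\le i\le j+1$ | $j$ | $\lambda_1(j+1)$ |

Here $N$ is the number of variable positions, and the index $0$ stands for the true unit. Put $\langle a,Q\rangle=\sum_ma_mQ(z_m)$ and $S_i=\langle a,Q_i\rangle$. In the space of the variables that are not fixed, define

$$\mathcal T(A)=\{|a_m|\le A,\ |z_m|\le A,\ |S_i|\le A\delta\ \text{ for all }m,i\}.$$

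**Lemma 2.1** *There is $A_0$ such that for every $A\ge A_0$ we have $\operatorname{vol}\mathcal T(A)\approx\delta^{2\lambda_*}$ and, for some $A'$ independent of $\delta$,*

$$\inf_{\beta\in\mathbb R}\int_{\mathcal T(A)}(F-\beta)^2\preceq\int_{\mathcal T(A')}|\nabla F|^2 .$$

If $N=0$, then $\mathcal T(A)$ is an interval and the lemma is clear. Let $N\ge1$. We need the following three lemmas.

For a set $I$ of $d$ indices, let $\Delta_I=\det(Q_i(z_m))_{i\le d,\,m\in I}$, with $\Delta_\emptyset=1$. Up to sign, this is $\prod z_m\prod_{m<l}(z_m^2-z_l^2)$ in type 0, and $\prod_{m<l}(z_m-z_l)$ in types 1 and 2. So it is a product of $D(d)$ linear factors, where $D(d)=d^2$ in type 0 and $D(d)=d(d-1)/2$ otherwise. Given an exponent $v(\theta)\in[0,1]$ for every linear factor $\theta$, put

$$\varphi(I)=|I|-\sum_{\theta\mid\Delta_I}v(\theta).$$

A *maximizer* is a set of indices at which $\varphi$ is largest. It plays the role of a set of Fekete points.

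**Lemma 2.2** *Let $B$ be a parallelepiped in $z$-space on which $|\theta|\lesssim\delta^{v(\theta)}$ for all factors. Let $I$ be a maximizer with $0\notin I$, such that $|\theta|\asymp\delta^{v(\theta)}$ on $B$ for the factors of $\Delta_I$. For $A_1\ge1$, define the cell*

$$\mathcal C=\{z\in B,\ \ |a_m|\le A_1\ (m\notin I,\ m\ne0),\ \ |S_i|\le A_1\delta\ (i\le|I|)\}.$$

*Then $\mathcal C\subset\mathcal T(CA_1)$, with $C$ independent of $A_1$. Each fiber of $\mathcal C$ over $B$ has volume $\asymp\delta^{\varphi(I)}$. If $F_{\mathcal C}$ is the mean of $F$ on $\mathcal C$, then $\int_{\mathcal C}(F-F_{\mathcal C})^2\lesssim\int_{\mathcal C}|\nabla F|^2$.*

**Proof** Let $d=|I|$. For every set $I'$ of indices, we have on $B$

$$|\Delta_{I'}/\Delta_I|\lesssim\delta^{|I'|-d+\varphi(I)-\varphi(I')}\le\delta^{|I'|-d}. \tag{3}$$

Parametrize $B$ affinely by the unit cube. The $\Delta_{I'}$ are polynomials of bounded degree, so the first derivatives of these ratios satisfy the same bound.

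For $i\in I$, let $L_i$ be the Lagrange polynomial in the span of $Q_1,\dots,Q_d$ which equals $1$ at $z_i$ and $0$ at the other nodes of $I$. Then

$$a_i=\langle a,L_i\rangle-\sum_{m\notin I}a_mL_i(z_m),\qquad L_i(z_m)=\pm\frac{\Delta_{(I\setminus i)\cup m}}{\Delta_I}. \tag{4}$$

Moreover, $\langle a,L_i\rangle$ is $\Delta_{I\setminus i}/\Delta_I$ times a combination of $S_1,\dots,S_d$ with polynomial coefficients. By (3), the $a_i$ are bounded, with bounded derivatives, as functions of the cube coordinates, the $a_m$ with $m\notin I$, and $S_1/\delta,\dots,S_d/\delta$.

Let $\omega$ be the monic polynomial in the span of $Q_1,\dots,Q_{d+1}$ that vanishes at the nodes of $I$. For $m\notin I$ we have $\omega(z_m)=\pm\Delta_{I\cup m}/\Delta_I=O(\delta)$. Dividing $Q_i$ by $\omega$ gives $|S_i|\lesssim A_1\delta$ for $i>d$. This proves the inclusion.

The fibers have volume $\asymp\delta^d/|\Delta_I|\asymp\delta^{\varphi(I)}$. Thus $\mathcal C$ is the bijective image of a cube under a map with bounded derivative, whose Jacobian is constant up to a bounded factor. The Poincaré inequality of the cube gives the last assertion. $\square$

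The *points* of the cluster are $0,|z_1|,\dots,|z_j|$ in type 0, and the $z_m$ in types 1 and 2. The *shape* $\sigma$ is their order on the line, together with the signs of the $z_m$ in type 0. For a fixed shape, the gaps $g_1,\dots,g_N$ between consecutive points are linear coordinates. Each $|\theta|$ is a combination of gaps with coefficients in $\{0,1,2\}$. For $t\in[0,1]^N$, put

$$v(\theta)=\min\{t_i:\ g_i\text{ occurs in }\theta\},\qquad\Phi(t)=\max_I\varphi(I),\qquad E(t)=\sum_it_i+\Phi(t).$$

Call $t$ *admissible* if some maximizer avoids the index $0$. This is a restriction only in type 2.

For a constant $C_0>1$, let $B(\sigma,t)$ be the box $\delta^{t_i}/C_0\le g_i\le C_0\delta^{t_i}$, where the lower bound is replaced by $0$ if $t_i=1$. On this box $|\theta|\lesssim\delta^{v(\theta)}$, and $|\theta|\asymp\delta^{v(\theta)}$ whenever $v(\theta)<1$. If $\Delta_I$ has a factor with $v(\theta)=1$, then deleting an index of this factor does not decrease $\varphi$. So for admissible $t$, Lemma 2.2 gives a cell $\mathcal C(\sigma,t)$ over $B(\sigma,t)$, and

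$$\operatorname{vol}\mathcal C(\sigma,t)\asymp\delta^{E(t)}.$$

On the diagonal, $E(u,\dots,u)=Nu+\max_d\{d-uD(d)\}$ is convex. Define $d_*$, $u_*$ and $t_*$ by

$$D(d_*)<N\le D(d_*+1),\qquad u_*=\frac1{D(d_*+1)-D(d_*)},\qquad t_*=(u_*,\dots,u_*).$$

The minimum on the diagonal is attained at $t_*$, and substitution gives $E(t_*)=2\lambda_*$. Every set of $d_*$ indices is a maximizer at $t_*$. Since $d_*\le j$, the point $t_*$ is admissible.

**Lemma 2.3** *Fix a shape. Every $t$ is joined to $t_*$ by a path on which $E$ does not increase and every inequality $t_i\ge t_{i'}$ is preserved.*

**Proof** Put $t_i(u)=\max\{t_i,u\}$, and increase $u$ from $\min t_i$. Stop at the first $u$ at which the right derivative of $E(t(u))$ is positive, or at $u=\max t_i$. In the second case we have reached the diagonal.

Consider the first case. Let $q$ be the number of gaps with $t_i\le u$. They divide the points into $q+1$ blocks. Call every block *proper*, except the block of the origin in type 0. If $I$ meets all proper blocks, then $\Delta_I$ has at least $q$ factors of exponent $u$, and the right derivative of $\varphi(I)$ is at most $-q$. The right derivative of $\sum t_i(u)$ is $q$. Hence some maximizer $I$ misses a proper block.

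Let $m$ be an index in this block. All factors of $\Delta_{I\cup m}$ involving $m$ have the smallest possible exponent $u$. Therefore all factors of $\Delta_I$ have exponent $u$, since otherwise we could increase $\varphi$ by exchanging an element of $I$ for $m$. Comparing $I$ with $I\cup m$ and with its subsets, we see that $|I|$ is a local maximum of the concave sequence $d-uD(d)$. So $\Phi(t(u))=\Phi(u,\dots,u)$. Since $\Phi$ is nonincreasing in each variable, it is constant on the segment from $t(u)$ to $(u,\dots,u)$. Thus $E$ does not increase along this segment.

Finally, move along the diagonal to $t_*$. $\square$

In type 2 this path may leave the admissible set. The next lemma repairs it at no cost.

**Lemma 2.4** *Consider type 2.*

(a) *Every admissible $t$ is joined to $t_*$ by a path of admissible points on which $E\le E(t)$.*

(b) *Let $(a,z)\in\mathcal T(A)$, and let $t_i$ be $\log g_i/\log\delta$ truncated to $[0,1]$. Then $t$ becomes admissible after one coordinate is increased by $O(1/\log(1/\delta))$.*

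**Proof** Let $\Phi^\circ$ be the maximum of $\varphi$ over the sets that avoid $0$. Among the gaps adjacent to $z_0$, choose $g_i$ with the largest $t_i$, and let $z_m$ be its other end. Increasing $t_i$ does not change $\Phi^\circ$.

Suppose $\Phi>\Phi^\circ$, and let $I$ be any maximizer. Then $0\in I$. If $m\in I$, the factor $z_0-z_m$ has exponent $t_i$, and $t_i<1$ because $I\setminus0$ is not a maximizer. If $m\notin I$, exchanging $0$ for $m$ decreases $\varphi$. So some $l\in I\setminus0$ has $v(z_m-z_l)>v(z_0-z_l)$. Then $z_l$ lies beyond $z_m$, and $v(z_0-z_l)=t_i<v(z_m-z_l)$. In both cases $t_i<1$, and $\varphi(I)$ decreases with slope at least $1$ as $t_i$ increases.

Let $\rho(t)$ be obtained by increasing $t_i$ until $\Phi=\Phi^\circ$. The slope bound shows that $\rho$ is continuous, that $E(\rho(t))\le E(t)$, and that $|\rho(t)-t|\le\Phi(t)-\Phi^\circ(t)$. The same $i$ can be used along the whole path of Lemma 2.3. Applying $\rho$ to this path proves (a).

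For (b), take a maximizer $I$ whose factors have exponents less than $1$. We may assume $0\in I$. The first inequality of (3) and the identity (4) with $i=0$ hold at the given point, with constants depending only on $A$ and $j$. The sets $I\setminus0$ and $(I\setminus0)\cup m$ in them avoid $0$. Hence $|a_0|\lesssim\delta^{\Phi-\Phi^\circ}$. Since $a_0$ is a nonzero constant, $\Phi-\Phi^\circ\lesssim1/\log(1/\delta)$, and $\rho(t)$ is the required point. $\square$

**Proof of Lemma 2.1** The cell $\mathcal C(\sigma,t_*)$ with $C_0=2$ and $A_1=1$ lies in $\mathcal T(A_0)$ for some $A_0$. This gives the lower bound on the volume. Given $A$, we now choose $C_0$ large, then $A_1$ large, and then $A'$ so that all cells below lie in $\mathcal T(A')$. Put $\mathcal D=\int_{\mathcal T(A')}|\nabla F|^2$ and $L=\log(1/\delta)$.

*Covering.* Divide $[0,1]$ into the point $1$ and $O(L)$ intervals of length at most $1/L$. This divides $[0,1]^N$ into $O(L^N)$ pieces. For each shape, choose one admissible point in each piece that contains one. A cell over $B$ contains all points of $\mathcal T(A_1)$ over $B$. So, by Lemma 2.4(b), the chosen cells cover $\mathcal T(A)$. Lemma 2.3 gives $E\ge2\lambda_*$, and the upper bound on the volume follows.

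*Overlaps.* By Lemma 2.2, any two cells satisfy

$$\operatorname{vol}(\mathcal C\cap\mathcal C')\,(F_{\mathcal C}-F_{\mathcal C'})^2\lesssim\mathcal D. \tag{5}$$

Since $A_1$ is large, the smaller cell defined with $1$ in place of $A_1$ lies in $\mathcal T(A_1)$. Hence cells over $B$ and $B'$ overlap in a fixed proportion of each fiber over $B\cap B'$. In particular, if $t,t'$ are admissible and $\max|t_i-t_i'|\le2/L$, then $\mathcal C(\sigma,t)$ and $\mathcal C(\sigma,t')$ overlap in volume $\gtrsim\delta^{E(t)}$.

*Descent.* For admissible $t$, take the path of Lemma 2.3 or Lemma 2.4(a), and select one of its points in each piece that it meets. This gives a chain of $O(L^N)$ cells from $\mathcal C(\sigma,t)$ to $\mathcal C(\sigma,t_*)$, with all overlaps $\gtrsim\delta^{E(t)}$. By (5),

$$\delta^{E(t)}\big(F_{\mathcal C(\sigma,t)}-F_{\mathcal C(\sigma,t_*)}\big)^2\preceq\mathcal D. \tag{6}$$

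*Change of shape.* Let $s=\delta^{u_*}$, and choose an index $m$. Fix the shape of the other points, and let their gaps range over $[s/C_0,2C_0s]$. Let the position of $z_m$ relative to one of them, or to the origin in type 0, range over $[-NC_0s,NC_0s]$. This parallelepiped contains $B(\sigma,t_*)$ for every shape $\sigma$ extending the fixed one. If some $d_*$ indices avoid both $m$ and $0$, then Lemma 2.2 applies with $v\equiv u_*$. The resulting cell overlaps all these $\mathcal C(\sigma,t_*)$ in volume $\gtrsim\delta^{2\lambda_*}$.

We have $d_*\le j-1$, except in type 2 with $j\le2$. Outside this exception, every $m$ is allowed, so all shapes are linked. In type 2 the choice $m=0$ is always allowed. It links both shapes if $j=1$. If $j=2$, it links the shapes with the same sign of $z_1-z_2$. In this last case we add the set

$$1/3\le-a_1/a_0\le2/3,\qquad|z_1|\le s=\delta^{1/2},\qquad|S_1|,|S_2|\le\delta .$$

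On it $z_2=-(a_1/a_2)z_1+O(\delta)$ and $S_3=O(\delta)$. It is a box in the smooth coordinates $(a_1,z_1,S_1,S_2)$, so it satisfies the same Poincaré inequality as a cell. Its parts with $z_1\ge s/2$ and $z_1\le-s/2$ have volume $\asymp\delta^{5/2}=\delta^{2\lambda_*}$. They lie in the cells $\mathcal C(\sigma,t_*)$ of the shapes $z_2<0<z_1$ and $z_1<0<z_2$. So again all shapes are linked.

Consequently, (6) holds with one constant $\beta$ in place of all $F_{\mathcal C(\sigma,t_*)}$. Adding the Poincaré inequality of each cell and summing over the covering proves the lemma. $\square$

### Proof of Main Theorem : Part 2

We now put the clusters together. Let $\mathcal B$ be the set of $b\in\mathbb R^p$ such that every $b_i^*$ occurs among the $|b_m|$. Call $0,b_1^*,\dots,b_r^*$ the *sites*. For $b\in\mathcal B$, group the units by the value of $|b_m|$. Suppose that there are $j_0$ units at $0$ and $j_i+1$ units at $b_i^*$. We call $j_0,\dots,j_r$ the *surpluses* of the sites, and the remaining groups the *free clusters*. Put

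$$\Lambda(b)=r+\lambda_0(j_0)+\sum_{i=1}^r\lambda_2(j_i)+\sum_{\text{free clusters}}\lambda_1(\text{size}).$$

For $U\subset\mathbb R^p$, write $T_U=\{w:\ |\Psi|\le\delta,\ \max|a_m|\le A,\ b\in U\}$. We take $A_0$ large enough for all clusters that can occur.

**Lemma 2.5** *Let $A\ge A_0$, and let $U$ be a sufficiently small neighborhood of $\bar b$. If $\bar b\notin\mathcal B$, then $T_U$ is empty for small $\delta$. If $\bar b\in\mathcal B$, there are $C$ and $R'$ independent of $\delta$ such that*

$$\operatorname{vol}T_U\approx\delta^{2\Lambda(\bar b)},\qquad\inf_\beta\int_{T_U}(F-\beta)^2\preceq\int_{|\Psi|\le C\delta,\ |w|\le R'}|\nabla F|^2 .$$

**Proof** Use the symmetry $(a_m,b_m)\mapsto(-a_m,-b_m)$ to assume $\bar b_m\ge0$. Let $\eta>0$ be small. For the cluster at $0$, put $z_m=b_m/\eta$. For the cluster at $b_i^*$, put $z_m=(b_m-b_i^*)/\eta$ and $a_0=-a_i^*$. For a free cluster with first index $m_1$, put $z_m=(b_m-b_{m_1})/\eta$, and keep $b_{m_1}$ as a separate variable in a short interval.

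While the clusters remain separated, $|\Psi|$ is comparable to the sum of all $|S_i|$ of all clusters. To bound one $S_i$, take a smooth odd function of the weight which equals the corresponding polynomial near its cluster and vanishes near the others. Hermite interpolation, as before (2), writes $S_i$ as a bounded combination of the components of $\Psi$. Conversely, each component of $\Psi$ is a sum over the clusters, and division by the node polynomial of a cluster bounds its term by its $S_i$.

If some $b_i^*$ carries no unit, its cluster has $S_1=-a_i^*\ne0$. This gives the first assertion.

Otherwise $T_U$ lies in a product of intervals and sets $\mathcal T(A)$, with $\delta$ replaced by a constant multiple. We choose $\eta$ so small that the clusters are separated on the product of the sets $\mathcal T(A')$. The variance on a product is at most the sum of the mean variances in its factors. So Lemma 2.1 gives the inequality and the upper bound on the volume. With a smaller $\eta$ and a small multiple of $\delta$, a product of intervals and sets $\mathcal T(A_0)$ lies in $T_U$. This gives the lower bound. $\square$

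Thus $\Lambda(b)$ is the learning coefficient of the part of the parameter space near $b$. Its minimum $r+\min\{\lambda_0(k),\lambda_2(k)\}$, for $r\ge1$, is the known global value [1]. The next lemma shows that $\gamma$ is the largest barrier of $\Lambda$.

**Lemma 2.6**

(a) *There is $b^\circ\in\mathcal B$ such that every $b\in\mathcal B$ is joined to $b^\circ$ by a path in $\mathcal B$ on which $\Lambda\le\Lambda(b)+\gamma$.*

(b) *Let $r\ge1$ and $h=r+\lambda_1(k)$. The set $\{\Lambda<h\}$ is the union of two disjoint closed sets, each containing a point with $\Lambda\le h-\gamma$.*

**Proof** The functions $\lambda_0,\lambda_1,\lambda_2$ vanish at $0$. The successive increments of their doubles are

$$\begin{aligned}
2\lambda_0&:\quad 1,\ \tfrac13\ (3\text{ times}),\ \tfrac15\ (5\text{ times}),\ \tfrac17\ (7\text{ times}),\dots\\
2\lambda_1&:\quad 1,\ 1,\ \tfrac12\ (2\text{ times}),\ \tfrac13\ (3\text{ times}),\ \tfrac14\ (4\text{ times}),\dots\\
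2\lambda_2&:\quad \tfrac12\ (2\text{ times}),\ \tfrac13\ (3\text{ times}),\ \tfrac14\ (4\text{ times}),\dots
\end{aligned}$$

So they are concave and subadditive, and $\lambda_0,\lambda_2\le\lambda_1$. Also $\lambda_0(k)>\lambda_2(k)$ for $1\le k\le8$, and $\lambda_0(k)\le\lambda_2(k)$ for $k\ge9$. Merging clusters never increases $\Lambda$. Hence $\Lambda$ is lower semicontinuous, and a free cluster can be carried through other clusters without raising $\Lambda$ above its present value.

(a) First carry all free clusters to the site $0$. This finishes the case $r=0$. Let $r\ge1$. Each of the following three steps rises at most $\gamma$ above its starting value of $\Lambda$, and ends no higher than it starts.

*Collecting the surplus.* If two sites have positive surplus, move units one at a time from the site whose last increment is larger to the other site. By concavity, no completed move increases $\Lambda$. At least one of the two sites is a true unit, so a unit in transit raises $\Lambda$ by at most $\frac12-\lambda_2(k)+\lambda_2(k-1)$. This is at most $\gamma$ for $k\le3$, and less than $\frac12\le\gamma$ for $k\ge4$. We arrive at a point where one site has the whole surplus $k$.

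*Changing the site.* Carrying the whole surplus as a free cluster gives $\Lambda=h$. If $k\ge9$, carry it to $0$, unless it is already there. The rise is $\gamma$. If $k\le8$, carry it to $b_1^*$. From $0$ the rise is $\lambda_1(k)-\lambda_0(k)\le\gamma$. From another true unit, move the units one at a time instead. The rise is then

$$\tfrac12+\max_{0\le i<k}\{\lambda_2(i)+\lambda_2(k-1-i)\}-\lambda_2(k).$$

For $k=1,\dots,8$ this equals $\frac14,\frac14,\frac13,\frac5{12},\frac12,\frac{13}{24},\frac7{12},\frac58$, which is at most $\gamma$.

*Changing labels and signs.* Release one unit from the surplus. The rise is at most $\gamma$, as in the first step. The travelling unit can change its sign at $0$, and it can exchange roles with any other unit by visiting its site. These moves generate all signed permutations, so we reach a fixed point $b^\circ$.

(b) If $k=1$, the set $\{\Lambda<h\}$ is finite and invariant under $b\mapsto-b$, and $\Lambda=r+\frac14=h-\gamma$ on it.

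If $k\ge2$, divide the closed set $\{\Lambda<h\}$ according to $j_0\le1$ or $j_0\ge2$. These parts contain points with $\Lambda=r+\lambda_2(k)$ and $\Lambda=r+\lambda_0(k)$, respectively. The second part is closed. Suppose that points with $j_0\le1$ converge to a point with $j_0=m\ge2$. Since $\lambda_0(1)=\lambda_1(1)$, subadditivity shows that they eventually satisfy

$$\Lambda\ge r+\lambda_1(m)+\lambda_2(k-m).$$

The right side is concave in $m$, and equals $h$ at $m=2$ and at $m=k$. So these points have $\Lambda\ge h$. Therefore the first part is closed too. $\square$

### Proof of Main Theorem : Part 3

It remains to pass to the posterior. Fix $M$, and consider the samples for which the $C^1$ norms of $\xi_n$ and $\sqrt n(H_n-H)$ are at most $M$. Constants may now depend on $M$, but $R_1$, $c$ and the powers of the logarithm will not. It therefore suffices to prove the estimates for these samples and large $n$. By (2),

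$$|nK_n-nK|\le\tfrac12nK+C. \tag{7}$$

**Lemma 2.7** *There is $R_0$, depending only on $p$ and $f_0$, with the following property. If $R>R_0+1$, $c$ is small, and $\delta$ is a sufficiently large constant multiple of $n^{-1/2}$, then*

$$\int_{W\cap\{K\le c\}}F^2e^{-nK_n}\lesssim\int_{|\Psi|\le\delta,\ |w|\le R_0+1}F^2+\int_{W\cap\{K\le c\}}|\nabla F|^2e^{-nK_n}.$$

**Proof** Apply Hironaka's theorem [6] to the polynomial ideal generated by the $\Psi_i$. We obtain a proper birational map $g:Y\to\mathbb R^{2p}$, which is an isomorphism outside $\{\Psi=0\}$. The preimage $Z$ of $\{\Psi=0\}$ is a simple normal crossing divisor. In local coordinates, $\Psi\circ g$ is a monomial $u^\kappa$ times a nonvanishing vector, and the Jacobian is a unit times a monomial in the coordinates defining $Z$.

By the algebraic Sard theorem, $|w|^2$ has finitely many critical values on the intersections of components of $Z$. Let $R_0^2$ exceed all of them. At a point of $Z$ with $|w|\ge R_0$, we can then take $|w|^2$ as a further coordinate.

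Near a point of $Z$, choose $i$ with $\kappa_i>0$. The field $u_i\partial_i$ sends both $\log K$ and $\log|\Psi|^2$ to smooth positive functions. Normalizing it, and using a partition of unity, we get a smooth field $V$ near $Z\cap g^{-1}(W)$ with $VK=-K$. It is tangent to $Z$ and to the preimage of $\partial W$. Over $R_0\le|w|\le R$, correct the coordinate field of $|w|^2$ by a multiple of $u_i\partial_i$. In the same way we get a field $V'$ tangent to $Z$, with

$$V'|w|^2=-1,\qquad V'|\Psi|^2=0 .$$

For small $c$, these fields are defined where $K\le c$. Their images in $\mathbb R^{2p}$ have bounded length. Since they are tangent to $Z$, their divergences with respect to $dw$ are bounded, and $|V\Psi|\lesssim|\Psi|$.

By (2), $-V(nK_n)\ge nK/2-C$. We integrate by parts, as in the Lyapunov function method [3]. The field $V$ points inward along $\{K=c\}$, so the divergence theorem on $Y$ gives

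$$\int_{W\cap\{K\le c\}}\Big(2F\,VF+F^2\big(\operatorname{div}V-V(nK_n)\big)\Big)e^{-nK_n}\le0 .$$

Hence $\int F^2(nK/2-C)e^{-nK_n}\lesssim\int|\nabla F|^2e^{-nK_n}$. Together with (7), this proves the lemma with $R$ in place of $R_0+1$.

Multiply $V'$ by a nonnegative cutoff function which vanishes for $|w|\le R_0+\frac12$ and equals $1$ for $|w|\ge R_0+1$. Its flow keeps $W\cap\{|\Psi|\le\delta\}$ inside itself, and carries this set into $\{|w|\le R_0+1\}$ in time $R^2$. The speed is bounded, and the Jacobian is bounded above and below. Integrating $\nabla F$ along the flow completes the proof. $\square$

*The upper bounds.* Take $A=\max\{A_0,R_0+1\}$. Cover $\mathcal B\cap\{|b|\le R_0+1\}$ by finitely many neighborhoods $U$ from Lemma 2.5. For small $\delta$, their sets $T_U$ cover $\{|\Psi|\le\delta,\ |w|\le R_0+1\}$.

Let $b$ be the center of one of them. Cover the path of Lemma 2.6(a) by a finite chain of such neighborhoods, ending with a fixed neighborhood $U^\circ$ of $b^\circ$. Arrange that consecutive members share a point of the path. By Lemma 2.5 at this point, their sets $T_U$ overlap in volume $\succeq\delta^{2\Lambda(b)+2\gamma}$.

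Only finitely many neighborhoods have been used, and they depend only on $p$ and $f_0$. Let $R_1$ exceed $R_0+1$ and all their radii $R'$. We also take it so large that $W$ contains sets $T_U$ around the two points of Lemma 2.6(b).

Subtract a constant so that $F$ has mean zero on $T_{U^\circ}$. Argue as in (5) along each chain, and multiply by $\operatorname{vol}T_U\approx\delta^{2\Lambda(b)}$. This gives

$$\int_{|\Psi|\le\delta,\ |w|\le R_0+1}F^2\preceq\delta^{-2\gamma}\int_{W\cap\{|\Psi|\le C\delta\}}|\nabla F|^2 .$$

On the last domain $e^{-nK_n}\asymp1$. So Lemma 2.7 yields $\tau_n(c)\preceq n^\gamma$.

By (7) and Lemma 2.5, $\pi_n(K>c)\le e^{-cn/4}$ for large $n$. Hence we have the weak Poincaré inequality, in the sense of [11],

$$\operatorname{Var}_{\pi_n}F\le\tau_n(c)\int|\nabla F|^2d\pi_n+e^{-cn/4}(\sup F-\inf F)^2 .$$

Let $F_t$ be the density at time $t$ relative to $\pi_n$. It stays between $0$ and $n^\alpha$, and $\frac d{dt}\operatorname{Var}F_t=-2\int|\nabla F_t|^2d\pi_n$. Therefore

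$$\operatorname{Var}F_t\le n^{2\alpha}\big(e^{-2t/\tau_n(c)}+e^{-cn/4}\big),$$

and $t_n(\alpha)\preceq n^\gamma$.

*The lower bounds.* Let $r\ge1$. On $\{|b|\le R\}$, choose a smooth function $\chi(b)\in[0,1]$ which equals $1$ near one of the sets of Lemma 2.6(b) and $0$ near the other. Every point of $\mathcal B$ in the closure of $\{0<\chi<1\}$ has $\Lambda\ge h$. Apply Lemma 2.5 with $A=\max\{A_0,R\}$, and sum over dyadic values of $|\Psi|$ using (7). We obtain

$$\int_{0<\chi<1}e^{-nK_n}\preceq n^{-h}.$$

The same integrals over $\{\chi=0\}$ and over $\{\chi=1\}$ are both $\succeq n^{-h+\gamma}$. Testing with $F=\chi$ gives $\tau_n(c)\succeq n^\gamma$.

Replacing $\chi$ by $1-\chi$ if necessary, assume $\pi_n(\chi)\le1/2$. Start the diffusion with density $\chi/\pi_n(\chi)$. This is at most $n^\alpha$, because $h\le p$. By the spectral theorem, the mean of $\chi$ at time $t$ is at least

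$$\frac{\pi_n(\chi^2)-t\int|\nabla\chi|^2d\pi_n}{\pi_n(\chi)}\ge1-(1+t)\,n^{-\gamma}(\log n)^C. \tag{8}$$

At time $t_n(\alpha)$ this mean is at most $3/4$. So $t_n(\alpha)\succeq n^\gamma$, and the Main Theorem is proved. $\square$

**Remark 1** Let $r\ge1$ and $k\ge10$. The true learning coefficient is $r+\lambda_0(k)$. The region in which (8) holds the chain surrounds the part $j_0\le1$ of $\{\Lambda<h\}$, and its learning coefficient is $r+\lambda_2(k)$. The ratio $\lambda_2(k)/\lambda_0(k)$ tends to $\sqrt2$. Both regions contain exact zeros of $K$.

**Remark 2** Part 1 cannot be replaced by a general argument about poles. For $K=(w_1^2+\dots+w_4^2-w_5^2)^2$ on the unit ball, the true set is connected, and the local learning coefficient is $1/2$ at all of its points. Let $F$ be $n^{1/4}w_5$ truncated to $[-1,1]$. Then $\int F^2e^{-nK}\asymp n^{-1/2}$ and $\int|\nabla F|^2e^{-nK}\asymp n^{-3/4}$. So the relaxation time is at least of order $n^{1/4}$, although the learning coefficient has no barrier.

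## 3 Sampling from the integrand of the zeta function

In this section the learning machine is general. Let $W\subset\mathbb R^d$ be a compact convex semianalytic set with interior points, and let $\psi$ be a smooth positive density on $W$. Let $K\ge0$ be analytic near $W$, with a zero in $W$, and not identically zero. Let $-\lambda$ be the maximum pole of (1) and $\ell$ its order. Assume that the empirical Kullback function $K_n$ is smooth and satisfies (7) on $W$ with $C=O_p(1)$. This holds for the network of Section 2, and under the fundamental conditions of [14].

Put

$$\hat K=K_n-\min_WK_n+\frac1n,\qquad\nu_n\propto\hat K^{-\lambda}\psi .$$

The function $\hat K$ is computed from the likelihood alone, since the true density cancels. Up to logarithmic factors, $\nu_n$ is the $1/k$ ensemble of Hesselbo and Stinchcombe [5], cut off at the level $1/n$. The bound below is in the spirit of the conditions for rapid tempering in [15]. Here the resolution of singularities supplies the required monotonicity for every such model.

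**Theorem 3.1**

(a) *We have $\tau(\nu_n)=O_p((\log n)^\ell)$.*

(b) *The Metropolis chain for $\nu_n$, with proposals uniform in a ball of radius $n^{-1/2}$, has inverse spectral gap $O_p(n(\log n)^\ell)$.*

(c) *Start the Langevin diffusion for $\nu_n$ from $\psi$. Let $\bar G_0$ and $\bar G_1$ be the averages over the time interval $[T,2T]$ of*

$$G_0=\hat K^\lambda,\qquad G_1=(n\hat K)^\lambda e^{1-n\hat K}.$$

*If $T/(\log n)^{2\ell}\to\infty$, then*

$$\frac{\text{marginal likelihood}}{\text{maximum likelihood}}=n^{-\lambda}\,\frac{\bar G_1}{\bar G_0}\Big(1+O_p\big((\log n)^\ell/\sqrt T\big)\Big).$$

**Proof** We may assume that the constant in (7) is bounded. Then $\hat K\asymp K+1/n$. So for (a) it suffices to treat the weight $\varrho=(K+1/n)^{-\lambda}$.

(a) By resolution of singularities [6, 14], $W$ is covered up to a null set by finitely many analytic maps $g:[0,1]^d\to W$, injective on the open cube, such that

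$$K\circ g\asymp u^\kappa,\qquad|\det g'|\asymp u^h .$$

The numbers $\epsilon_i=h_i+1-\lambda\kappa_i$ are nonnegative, and in each chart at most $\ell$ of them vanish. The weight in the chart is comparable to $m(u)=u^h(u^\kappa+1/n)^{-\lambda}$.

Fix all variables except $u_i$. Logarithmic differentiation shows that $u_i^{1-\epsilon_i}m$ is nondecreasing. If $\epsilon_i=0$, then $\kappa_i\ge1$, and $m$ is comparable to a multiple of $u_i^{h_i}$ for $u_i\le1/n$. Hence

$$\int_0^xm\,du_i\lesssim C_i\,x\,m|_{u_i=x},\qquad C_i=\begin{cases}1&(\epsilon_i>0),\\ \log n&(\epsilon_i=0).\end{cases}$$

For $y\in[\frac12,1]$ we have $F(u_i)^2\le2F(y)^2+2\int_{\min\{u_i,1/2\}}^1(\partial_iF)^2$. Average over $y$ and integrate against $m$. This gives

$$\int_0^1F^2m\,du_i\lesssim C_i\Big(\int_{1/2}^1F^2m\,du_i+\int_0^1(\partial_iF)^2m\,du_i\Big).$$

Apply this for $i=1,\dots,d$ in turn, and sum over the charts. The maps $g$ have bounded derivatives, and $\varrho\circ g\asymp1$ on $[\frac12,1]^d$. We obtain

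$$\int_WF^2\varrho\lesssim(\log n)^\ell\Big(\int_WF^2+\int_W|\nabla F|^2\varrho\Big). \tag{9}$$

If $F$ has Lebesgue mean zero, the Poincaré inequality of $W$ and $\varrho\gtrsim1$ absorb the first term. This proves (a).

(b) Let $\zeta$ be a smooth density supported in the interior of $W$. Put $\varepsilon=n^{-1/2}/\operatorname{diam}W$ and

$$\tilde F(w)=\int F((1-\varepsilon)w+\varepsilon y)\,\zeta(y)\,dy .$$

Both $(\tilde F-F)^2(w)$ and $n^{-1}|\nabla\tilde F(w)|^2$ are bounded by a multiple of the mean of $(F(w')-F(w))^2$ over the proposals $w'\in W$. Since $\sqrt K$ is Lipschitz, these proposals are accepted with probability bounded below. Applying (a) to $\tilde F$ proves (b).

(c) By the definition of $\nu_n$, the ratio of the likelihoods equals $n^{-\lambda}\nu_n(G_1)/\nu_n(G_0)$. Taking $F=1$ in (9), we see that the normalizing constant of $\nu_n$ is $O((\log n)^\ell)$. Since $\operatorname{vol}\{K\le1/n\}\gtrsim n^{-\lambda}$, both means $\nu_n(G_i)$ are $\gtrsim(\log n)^{-\ell}$.

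The $G_i$ are nonnegative and bounded. So in equilibrium

$$\frac{\operatorname{Var}\bar G_i}{\nu_n(G_i)^2}\le\frac{2\tau(\nu_n)\operatorname{Var}G_i}{T\,\nu_n(G_i)^2}\lesssim\frac{(\log n)^{2\ell}}T .$$

The initial density relative to $\nu_n$ is $O((\log n)^\ell)$. By (a), the law at time $T$ is therefore within total variation distance $o(1)$ of $\nu_n$. Chebyshev's inequality proves (c). $\square$

**Remark 3** The exact value of the pole is needed in (c). If $\lambda$ is replaced by any other positive number, one of the two means $\nu_n(G_i)$ decays like a power of $n$.

**Remark 4** The gain persists in discrete time. For the posterior of Section 2 with $r\ge1$, the Metropolis chain with the proposals of (b) changes the test function $\chi$ by $O(n^{-1/2})$, and only near $\{0<\chi<1\}$. Its inverse spectral gap is thus at least $n^{1+\gamma}(\log n)^{-C}$, compared with $n(\log n)^\ell$ in (b).
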